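# AN INVARIANCE PRINCIPLE FOR ITERATED MEANS AND BOCHNER SUBORDINATION OF BOUNDED NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonexpansive semigroup with a common fixed point on a closed convex subset of a real Hilbert space, and its means with respect to probability measures on $[0,\infty)$. For a nonlinear semigroup, composing means does not correspond to convolving measures. We prove that products of means nevertheless converge strongly whenever the corresponding partial convolutions converge to a continuous convolution semigroup of probability measures. The limit is a nonexpansive semigroup which depends only on the original semigroup and on a Bernstein function. Its generator is given by a variational form of the Phillips formula. The drift and the Lévy measure are arbitrary. We also determine the Bernstein functions for which the limit is always uniformly asymptotically regular, and those for which it always has the original fixed points.

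**Keywords:** nonexpansive semigroup; maximal monotone operator; Bochner subordination; invariance principle; uniform asymptotic regularity.

**2020 AMS Subject Classification:** 47H20, 47H05, 47H09, 60G51.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $C$ a nonempty closed convex subset of it. A *nonexpansive semigroup* on $C$ is a family $\Gamma=\{S(s):s\ge0\}$ of mappings of $C$ into itself such that

(a) $S(0)=I$ and $S(s+t)=S(s)S(t)$;

(b) $\|S(s)x-S(s)y\|\le\|x-y\|$ for $x,y\in C$;

(c) every orbit $s\mapsto S(s)x$ is continuous.

We always assume that the set $F(\Gamma)$ of common fixed points is nonempty, which is equivalent to boundedness of the orbits. The semigroup is *uniformly asymptotically regular* if, for each $h\ge0$ and each bounded $D\subseteq C$,

$$\lim_{t\to\infty}\sup_{x\in D}\|S(t+h)x-S(t)x\|=0 .$$

A probability measure $\rho$ on $[0,\infty)$ defines a nonexpansive mapping of $C$ into itself, the *mean*

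$$\sigma(\rho)x=\int S(s)x\,\rho(ds).$$

To approximate common fixed points which also solve a variational inclusion and a generalized equilibrium problem, Shehu [1] used the Cesàro means, for which $\rho$ is uniform on $[0,t]$. For the same purpose, Zhang and Tong [2] used the two-point means

$$\beta x+(1-\beta)S(t)x, \tag{1.1}$$

under the assumption that $\Gamma$ is uniformly asymptotically regular. As an example of such a semigroup they mention the family of Cesàro means of an arbitrary $\Gamma$. That family, however, fails the semigroup law even for $S(s)x=e^{-s}x$. This raises three questions. How can averaging produce new semigroups from $\Gamma$? Does the outcome depend on the kind of means used? When is it uniformly asymptotically regular?

For linear semigroups, the first question was answered by Bochner [3]. In this paper a *Bernstein function* is a function

$$f(\lambda)=b\lambda+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(ds),\qquad \operatorname{Re}\lambda\ge0, \tag{1.2}$$

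where the drift $b$ is nonnegative and the Lévy measure $\nu\ge0$ satisfies $\int\min\{1,s\}\,\nu(ds)<\infty$. Thus there is no killing term. The relation

$$\widehat{\mu_t}(\lambda):=\int e^{-\lambda s}\mu_t(ds)=e^{-tf(\lambda)}$$

matches these functions with the weakly continuous convolution semigroups $\{\mu_t\}$ of probability measures on $[0,\infty)$; see [4]. If $\Gamma$ is linear and $-A$ is its generator, then $\{\sigma(\mu_t)\}$ is again a semigroup. Phillips [5] proved that its negative generator is given on $D(A)$ by

$$z\mapsto bAz+\int(z-S(s)z)\,\nu(ds). \tag{1.3}$$

The linear theory rests on the identity $\sigma(\rho)\sigma(\rho')=\sigma(\rho*\rho')$. For nonlinear $\Gamma$ this identity fails, and $\{\sigma(\mu_t)\}$ need not be a semigroup (Example 3.6).

For nonlinear maximal monotone operators, Barbu [6] constructed a square root through a second order boundary value problem. Hauer, He and Liu [7] extended that method to the other fractional powers. These constructions do not use means of $\Gamma$.

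The work closest to ours is that of Cipriani and Grillo [8]. They introduced the family $\{\sigma(\mu_t)\}$ for nonlinear $\Gamma$. For particular functions $f$, notably fractional powers, they computed its derivative at $t=0$ on the domain of the original generator and showed that it defines a monotone operator.

For iterates of nonexpansive mappings, Brezis and Pazy [9] proved a nonlinear Chernoff formula. Its factors are identical, and convergence of the associated resolvents is a hypothesis. When $\nu$ is infinite, verifying such a hypothesis is the main difficulty, since the means need not commute with $\Gamma$.

In this paper, we allow every function (1.2) and factors that may all be different. An *$f$-array* consists of probability measures $\rho_{n,j}$ on $[0,\infty)$, $n,j\ge1$, and nondecreasing functions $k_n:[0,\infty)\to\{0,1,2,\dots\}$ with $k_n(0)=0$, such that

$$\lim_{n\to\infty}\prod_{j\le k_n(t)}\widehat{\rho_{n,j}}(\lambda)=e^{-tf(\lambda)},\qquad\forall t\ge0,\ \lambda>0. \tag{1.4}$$

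Equivalently, $\rho_{n,1}*\dots*\rho_{n,k_n(t)}$ converges weakly to $\mu_t$ for each $t$. We construct a nonexpansive semigroup $\Gamma^f=\{S^f(t)\}$ on $C$ such that

$$\sigma(\rho_{n,k_n(t)})\cdots\sigma(\rho_{n,1})x\to S^f(t)x$$

in norm for every $f$-array, and we identify its generator (Theorem 3.1). Condition (1.4) is exactly this conclusion for the semigroups $S(s)x=e^{-\lambda s}x$ on the real line. Hence these scalar examples decide convergence for all nonexpansive semigroups with a common fixed point in Hilbert spaces. In particular, every $\Gamma^f$ can be computed using only the steps (1.1). Theorem 3.4 answers the third question by a necessary and sufficient condition on $f$.

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_C$ is the metric projection onto $C$. For a measure $\kappa$, the norm and inner product of $L^2(\kappa;H)$ are written $\|\cdot\|_\kappa$ and $\langle\cdot,\cdot\rangle_\kappa$. For $x\in C$ we define a function $\Delta x$ by

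$$\Delta x(s)=x-S(s)x,\qquad s\ge0 .$$

Nonexpansiveness of $S(s)$ is equivalent to

$$\langle\Delta x(s)-\Delta z(s),x-z\rangle\ge\tfrac12\|\Delta x(s)-\Delta z(s)\|^2,\qquad\forall x,z\in C. \tag{2.1}$$

By Minty's theorem, a monotone operator $B$ is maximal if and only if $I+B$ is onto. In that case $B^0x$ denotes the unique element of least norm in $Bx$. The following facts come from the generation theory of Kōmura, Kato, and Crandall and Pazy.

**Lemma 2.1.** [10, Chapters III and IV] *A maximal monotone operator $B$ generates a nonexpansive semigroup on $\overline{D(B)}$, whose set of common fixed points is $B^{-1}0$. The orbit $u$ of a point $x\in D(B)$ stays in $D(B)$, is Lipschitz with constant $\|B^0x\|$, and has right derivative $-B^0u(t)$ at every $t\ge0$. Conversely, every nonexpansive semigroup on $C$ is generated by a unique maximal monotone operator $A$ with $\overline{D(A)}=C$.*

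Fix $f$ as in (1.2). Let $\mathcal G$ be the class of bounded continuous functions $g$ on $[0,\infty)$, with values in $H$ or in $\mathbb R$, such that $g(0)=0$ and the right derivative $g'(0)$ exists. Put $\ell(s)=1-e^{-s}$. For $g\in\mathcal G$, the quotient $g/\ell$ extends to a bounded continuous function on $[0,\infty)$. Using the finite measure $\varpi=b\delta_0+\ell\nu$, we set

$$\Lambda(g)=bg'(0)+\int g\,d\nu=\int\frac g\ell\,d\varpi. \tag{2.2}$$

If $g\in\mathcal G$, then $\|g\|$ and $\|g\|^2$ belong to $\mathcal G$, and $\Lambda(\|g\|^2)=\|g\|_\nu^2$.

The next two lemmas are versions of standard facts from probability theory. We prove them in the form needed here.

**Lemma 2.2.** *For every $f$-array, every $g\in\mathcal G$ and $0\le a\le t$,*

$$\sum_{k_n(a)<j\le k_n(t)}\int g\,d\rho_{n,j}\to(t-a)\Lambda(g).$$

**Proof.** It suffices to take $a=0$. Cut $[0,t]$ into $N$ equal intervals and group the indices $j$ accordingly. Each factor in (1.4) is at least the product over its group, which tends to $e^{-tf(\lambda)/N}$. As $N$ is arbitrary, the factors tend to $1$ uniformly in $j\le k_n(t)$. Taking logarithms gives

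$$\sum_{j\le k_n(t)}\bigl(1-\widehat{\rho_{n,j}}(\lambda)\bigr)\to tf(\lambda).$$

Therefore the Laplace transforms of $\varpi_n=\ell\sum_{j\le k_n(t)}\rho_{n,j}$ converge, for every $\lambda\ge0$, to $t(f(\lambda+1)-f(\lambda))$. This is the transform of $t\varpi$. By the continuity theorem, the measures $\varpi_n$ are tight and converge weakly to $t\varpi$. This proves the scalar case. The vector case follows from tightness, since $g/\ell$ maps compact intervals onto compact sets. ∎

Let $w$ be a bounded Lipschitz function on $[0,\infty)$, with values in $H$ or $\mathbb R$, which has a right derivative everywhere. We write

$$\nabla w(r)=w(r+\cdot)-w(r)\in\mathcal G,\qquad Lw(r)=\Lambda(\nabla w(r)).$$

Expanding the square shows that

$$L\bigl(\tfrac12\|w\|^2\bigr)=\langle w,Lw\rangle+\tfrac12\|\nabla w\|_\nu^2. \tag{2.3}$$

Part (2) below is a reverse Poincaré inequality. Its proof uses the interpolation argument of [11, Section 4.7].

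**Lemma 2.3.** *For such a function $w$ and $t>0$,*

*(1) $\displaystyle\int w\,d\mu_t=w(0)+\int_0^t\!\!\int Lw\,d\mu_\tau\,d\tau$;*

*(2) $\displaystyle t\,\Bigl\|\int\nabla w(r)\,\mu_t(dr)\Bigr\|_\nu^2\le\int\|w\|^2\,d\mu_t$.*

**Proof.** Put $U_tw(r)=\int w(r+s)\,\mu_t(ds)$. This linear semigroup is subordinate to the translation semigroup on the bounded uniformly continuous functions. Suppose first that $w'$ is also bounded and uniformly continuous. By the linear formula (1.3), the generator of $\{U_t\}$ acts on such functions as $L$. This gives (1).

For $0<\tau<t$, formula (2.3) and Jensen's inequality give

$$\frac d{d\tau}\,U_\tau\bigl(\|U_{t-\tau}w\|^2\bigr)(0)=\int\|\nabla U_{t-\tau}w(r)\|_\nu^2\,\mu_\tau(dr)\ge\|\nabla U_tw(0)\|_\nu^2 .$$

Integration in $\tau$ yields (2).

In general, apply both statements to $w_\varepsilon(r)=\varepsilon^{-1}\int_0^\varepsilon w(r+s)\,ds$. These functions have a common bound and a common Lipschitz constant. They converge uniformly to $w$, and their derivatives converge everywhere to the right derivative of $w$. Dominated convergence completes the proof. ∎

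## 3. Main results

Let $A$ be the maximal monotone operator which generates $\Gamma$. For $z\in D(A)$ we have $\Delta z\in\mathcal G$, and we put

$$A_fz=\Lambda(\Delta z)=bA^0z+\int(z-S(s)z)\,\nu(ds).$$

Define an operator $f(A)$ by declaring that $v\in f(A)x$ if and only if $x\in C$ and

$$\langle v,x-z\rangle\ge b\langle A^0z,x-z\rangle+\int\langle x-S(s)x,x-z\rangle\,\nu(ds),\qquad\forall z\in D(A). \tag{3.1}$$

By (2.1), the integrand is bounded below by the integrable function $\langle\Delta z,x-z\rangle$. So the integral exists in $(-\infty,+\infty]$, and (3.1) is equivalent to

$$\int\langle\Delta x-\Delta z,x-z\rangle\,d\nu\le\langle v-A_fz,x-z\rangle,\qquad\forall z\in D(A). \tag{3.2}$$

**Theorem 3.1.** *Let $\Gamma$ be a nonexpansive semigroup on a nonempty closed convex subset $C$ of a real Hilbert space $H$, with $F(\Gamma)\neq\emptyset$. Let $f$ be any function of the form (1.2). Then the following hold.*

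*(i) The operator $f(A)$ is maximal monotone, and $A_fz\in f(A)z$ for all $z\in D(A)$. It generates a nonexpansive semigroup $\Gamma^f=\{S^f(t):t\ge0\}$ on $C$.*

*(ii) For every $f$-array and every $x\in C$,*

$$\lim_{n\to\infty}\bigl\|\sigma(\rho_{n,k_n(t)})\cdots\sigma(\rho_{n,1})x-S^f(t)x\bigr\|=0,$$

*uniformly for $t$ in bounded intervals.*

**Proof.** After a translation we may assume that $0\in F(\Gamma)$. Then $0\in D(A)$, $\Delta0=0$ and $A_f0=0$. Write $B=f(A)$.

Following Fitzpatrick's idea [12] of describing a monotone operator by a convex object, let $\mathcal M$ be the set of triples $(m,v,q)\in C\times H\times\mathbb R$ for which there is $\xi\in L^2(\nu;H)$ with

$$\langle A_fz,m-z\rangle+\tfrac12\|\Delta z-\xi\|_\nu^2+\langle v,z\rangle\le q,\qquad\forall z\in D(A). \tag{3.3}$$

This condition is convex in $(m,v,q,\xi)$, so $\mathcal M$ is convex. The proof has six steps.

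**Step 1.** We show that $q\ge\langle v,m\rangle$ for every $(m,v,q)\in\mathcal M$.

Suppose that $c=\langle v,m\rangle-q>0$. Then (3.3) reads

$$c+\langle A_fz,m-z\rangle+\tfrac12\|\Delta z-\xi\|_\nu^2\le\langle v,m-z\rangle .$$

Fix $\varepsilon>0$. Choose $\delta>0$ so that the restriction $\tilde\nu$ of $\nu$ to $(0,\delta]$ satisfies $\|\xi\|_{\tilde\nu}\le\varepsilon$. Let $\tilde f$, $\tilde L$ and $\tilde\mu_t$ be associated with the pair $(b,\tilde\nu)$, and put

$$K=\|v\|+2(\|m\|+1)\,\nu((\delta,\infty)).$$

Since $\|\Delta z(s)\|\le2\|z\|$, every $z\in D(A)$ with $\|z\|\le\|m\|+1$ satisfies

$$c+\langle A_{\tilde f}z,m-z\rangle+\tfrac12\|\Delta z-\xi\|_{\tilde\nu}^2\le K\|m-z\|. \tag{3.4}$$

Take $z_0\in D(A)$ with $\|z_0-m\|\le1$, and set $w(r)=S(r)z_0-m$ and $\phi=\frac12\|w\|^2$. By Lemma 2.1, both functions are bounded, Lipschitz and right differentiable. We may apply (3.4) to $z=S(r)z_0$, for which $\Delta z=-\nabla w(r)$ and $A_{\tilde f}z=-\tilde Lw(r)$. Expand the square, use (2.3), and discard $\frac12\|\xi\|_{\tilde\nu}^2$. The result is

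$$c+\tilde L\phi(r)\le K\|w(r)\|-\langle\xi,\nabla w(r)\rangle_{\tilde\nu},\qquad\forall r\ge0 .$$

The term $\frac12\|\nabla w\|^2_{\tilde\nu}$, for which we have no bound as $z_0\to m$, has been absorbed exactly into $\tilde L\phi$. The remaining term is linear in $\nabla w$.

Integrate with respect to $\tilde\mu_t$, and put $Y(t)=ct+\int\phi\,d\tilde\mu_t$. Both parts of Lemma 2.3, applied with $\tilde f$, show that $Y$ is Lipschitz and

$$Y'(t)\le\bigl(K+\varepsilon t^{-1/2}\bigr)\Bigl(\int\|w\|^2d\tilde\mu_t\Bigr)^{1/2}\le\bigl(K+\varepsilon t^{-1/2}\bigr)\sqrt{2Y(t)}$$

for almost every $t>0$. Since $Y(t)\ge ct>0$, we may divide by $\sqrt{2Y(t)}$ and integrate. This gives

$$\sqrt{2ct}\le\sqrt{2Y(t)}\le\|z_0-m\|+Kt+2\varepsilon\sqrt t .$$

Let $z_0\to m$, divide by $\sqrt t$, and then let $t\to0$. We obtain $\sqrt{2c}\le2\varepsilon$. As $\varepsilon$ is arbitrary, this contradicts $c>0$.

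**Step 2.** We prove (i).

Let $w\in By$. Taking $z=0$ in (3.2) and using (2.1), we get

$$\tfrac12\|\Delta y\|_\nu^2\le\langle w,y\rangle. \tag{3.5}$$

Thus $\Delta y\in L^2(\nu;H)$. By (2.1) and (3.2), the triple $(y,w,\langle w,y\rangle)$ belongs to $\mathcal M$, with $\xi=\Delta y$.

If $(m,v,q)\in\mathcal M$ and $0<\theta<1$, convexity and Step 1 give

$$(1-\theta)\langle w,y\rangle+\theta q\ge\langle w+\theta(v-w),\,y+\theta(m-y)\rangle .$$

Subtract $\langle w,y\rangle$, divide by $\theta$ and let $\theta\to0$. We find that

$$q\ge\langle v,y\rangle+\langle w,m-y\rangle\qquad\text{whenever }(m,v,q)\in\mathcal M\text{ and }w\in By. \tag{3.6}$$

For $v\in Bm$ and $q=\langle v,m\rangle$, this says that $B$ is monotone. Also, (3.2) and the monotonicity of $A^0$ show that $A_fz\in Bz$ for $z\in D(A)$. Hence $\overline{D(B)}=C$.

It remains to show that $I+B$ is onto. Let $y\in H$, and let $\nu_n$ be the restriction of $\nu$ to $(1/n,\infty)$. The measure $\kappa_n=\nu_n+bn\delta_{1/n}$ has finite mass $|\kappa_n|$. Put $B_nx=\int\Delta x\,d\kappa_n$, so that $B_nz\to A_fz$ for $z\in D(A)$. The mapping

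$$x\mapsto P_C\Bigl(\frac{y+\int S(s)x\,\kappa_n(ds)}{1+|\kappa_n|}\Bigr)$$

is a strict contraction of $C$. Its fixed point $x_n$ satisfies $\langle y-x_n-B_nx_n,x_n-z\rangle\ge0$ for all $z\in C$. Since $\nu_n\le\kappa_n$, it follows from (2.1) that

$$\int\langle\Delta x_n-\Delta z,x_n-z\rangle\,d\nu_n\le\langle y-x_n-B_nz,x_n-z\rangle. \tag{3.7}$$

The choice $z=0$ shows that $\{x_n\}$ is bounded in $H$, and that $\xi_n=1_{(1/n,\infty)}\Delta x_n$ is bounded in $L^2(\nu;H)$. Pass to a subsequence with $x_n\rightharpoonup m\in C$, $\xi_n\rightharpoonup\xi$ and $\|x_n-m\|^2\to c$. By (2.1), (3.7) and weak lower semicontinuity,

$$\tfrac12\|\Delta z-\xi\|_\nu^2\le\langle y-m-A_fz,m-z\rangle-c,\qquad\forall z\in D(A).$$

Thus $(m,y-m,\langle y-m,m\rangle-c)\in\mathcal M$, and Step 1 forces $c=0$. So $x_n\to m$. Fatou's lemma in (3.7) now gives (3.2) with $x=m$ and $v=y-m$. Therefore $y\in m+Bm$, and (i) is proved.

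For the remaining steps, fix an $f$-array and $x\in C$. Put

$$u_{n,0}=x,\qquad u_{n,j}=\sigma(\rho_{n,j})u_{n,j-1},\qquad u_n(t)=u_{n,k_n(t)} .$$

Since the means are nonexpansive,

$$\|u_{n,j}-z\|\le\|u_{n,j-1}-z\|+\int\|\Delta z\|\,d\rho_{n,j},\qquad\forall z\in C. \tag{3.8}$$

In particular, $\|u_{n,j}\|$ is nonincreasing in $j$.

**Step 3.** We show that, for $h>0$ and $z\in D(A)$,

$$\sum_{j\le k_n(h)}\int\langle\Delta z,u_{n,j}\rangle\,d\rho_{n,j}-\int_0^h\langle A_fz,u_n(t)\rangle\,dt\to0. \tag{3.9}$$

For $H$-valued $g\in\mathcal G$, let $R_n(g)$ denote this expression with $\Delta z$ and $A_fz$ replaced by $g$ and $\Lambda(g)$. It is linear in $g$, and Lemma 2.2 gives

$$\limsup_{n\to\infty}|R_n(g)|\le2h\|x\|\,\Lambda(\|g\|)=2h\|x\|\int\|g/\ell\|\,d\varpi .$$

The function $\Delta z/\ell$ takes its values in the closed linear span of $D(A)$. It can therefore be approximated in $L^1(\varpi;H)$ by finite sums of bounded continuous scalar functions multiplied by elements of $D(A)$. So it suffices to prove that $R_n(\gamma p)\to0$ for scalar $\gamma\in\mathcal G$ and $p\in D(A)$.

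By (3.8) and Lemma 2.2, the upward increments of the bounded sequence $\|u_{n,j}-p\|$, $0\le j\le k_n(h)$, have a sum bounded independently of $n$. The same is then true of its total variation. Hence the sequence

$$a_{n,j}=\langle p,u_{n,j}\rangle=\tfrac12\bigl(\|p\|^2+\|u_{n,j}\|^2-\|u_{n,j}-p\|^2\bigr),\qquad0\le j\le k_n(h),$$

has total variation at most a constant $V$ independent of $n$.

Put $t_i=ih/N$ for $0\le i\le N$. In both terms of $R_n(\gamma p)$, replace $a_{n,j}$ on the part corresponding to $(t_{i-1},t_i]$ by $a_{n,k_n(t_{i-1})}$. By Lemma 2.2, the modified expression tends to zero, and the upper limit of the error made is at most $2Vh\Lambda(|\gamma|)/N$. Letting $N\to\infty$ proves (3.9).

**Step 4.** We show that, for $h>0$ and $w\in By$,

$$\limsup_{n\to\infty}\Bigl\{\tfrac12\|u_n(h)-y\|^2-\tfrac12\|x-y\|^2+\int_0^h\langle w,u_n(t)-y\rangle\,dt\Bigr\}\le0. \tag{3.10}$$

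This is an asymptotic form of the inequality defining Bénilan's integral solutions [13].

Set $\eta_{n,j}(s)=u_{n,j}-S(s)u_{n,j-1}$, so that $\int\eta_{n,j}\,d\rho_{n,j}=0$. For $z\in D(A)$ we have

$$S(s)u_{n,j-1}-S(s)z=(u_{n,j}-z)+\Delta z(s)-\eta_{n,j}(s).$$

Taking squared norms and integrating, we get

$$\|u_{n,j}-z\|^2+2\int\langle\Delta z,u_{n,j}-z\rangle\,d\rho_{n,j}+\|\Delta z-\eta_{n,j}\|_{\rho_{n,j}}^2\le\|u_{n,j-1}-z\|^2. \tag{3.11}$$

In this step, all sums run over $j\le k_n(h)$. The choice $z=0$ gives $\sum_j\|\eta_{n,j}\|_{\rho_{n,j}}^2\le\|x\|^2$. Define

$$m_n=\frac1h\int_0^hu_n(t)\,dt,\qquad v_n=\frac{x-u_n(h)}h,\qquad q_n=\frac{\|x\|^2-\|u_n(h)\|^2}{2h}.$$

Pass to a subsequence which attains the upper limit in (3.10), and along which $m_n\rightharpoonup m\in C$, $v_n\rightharpoonup v$ and $q_n\to q$. Sum (3.11) and divide by $2h$. By Step 3 and Lemma 2.2,

$$\langle A_fz,m-z\rangle+\limsup_{n\to\infty}\frac1{2h}\sum_j\|\Delta z-\eta_{n,j}\|_{\rho_{n,j}}^2+\langle v,z\rangle\le q,\qquad\forall z\in D(A). \tag{3.12}$$

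Let $\operatorname{LIM}$ be a Banach limit along this subsequence. For $H$-valued $g\in\mathcal G$, put

$$\Theta(g)=\operatorname{LIM}\frac1h\sum_j\langle g,\eta_{n,j}\rangle_{\rho_{n,j}},\qquad M=\Bigl(\operatorname{LIM}\frac1h\sum_j\|\eta_{n,j}\|_{\rho_{n,j}}^2\Bigr)^{1/2}.$$

Lemma 2.2 gives $h^{-1}\sum_j\|g\|^2_{\rho_{n,j}}\to\|g\|_\nu^2$, so $|\Theta(g)|\le M\|g\|_\nu$. By the Riesz theorem there is $\xi\in L^2(\nu;H)$ with $\|\xi\|_\nu\le M$ and $\Theta(g)=\langle g,\xi\rangle_\nu$. Consequently,

$$\operatorname{LIM}\frac1h\sum_j\|\Delta z-\eta_{n,j}\|_{\rho_{n,j}}^2=\|\Delta z\|_\nu^2-2\langle\Delta z,\xi\rangle_\nu+M^2\ge\|\Delta z-\xi\|_\nu^2 .$$

Together with (3.12), this shows that $(m,v,q)\in\mathcal M$. The upper limit in (3.10) equals $h(\langle v,y\rangle-q+\langle w,m-y\rangle)$, which is nonpositive by (3.6).

**Step 5.** We show that, if $x\in D(B)$ and $v=B^0x$, then

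$$\limsup_{n\to\infty}\|u_n(h)-x\|\le h\|v\|\quad(h>0),\qquad\lim_{h\to0}\limsup_{n\to\infty}\Bigl\|\frac{x-u_n(h)}h-v\Bigr\|=0. \tag{3.13}$$

The function $e(t)=\limsup_n\|u_n(t)-x\|$ is bounded and measurable. Take $(y,w)=(x,v)$ in (3.10). Fatou's lemma gives

$$\tfrac12e(h)^2\le\|v\|\int_0^he(t)\,dt .$$

For $\varepsilon>0$, the function $Z(h)=\varepsilon+\|v\|\int_0^he$ therefore satisfies $Z'\le\|v\|\sqrt{2Z}$ almost everywhere. Hence $e(h)\le\sqrt{2Z(h)}\le\sqrt{2\varepsilon}+h\|v\|$, which proves the first assertion.

For each $h>0$, choose a subsequence which attains the second upper limit in (3.13), and along which $(x-u_n(h))/h\rightharpoonup d_h$. By the first assertion, $\|d_h\|\le\|v\|$ and

$$\limsup_{n\to\infty}\Bigl\|\frac{x-u_n(h)}h-v\Bigr\|^2\le2\|v\|^2-2\langle d_h,v\rangle. \tag{3.14}$$

Insert the inequality $\frac12\|u_n(h)-y\|^2-\frac12\|x-y\|^2\ge\langle u_n(h)-x,x-y\rangle$ in (3.10). Using the first assertion again, we obtain

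$$\langle d_h-w,x-y\rangle\ge-h\|v\|\|w\|\qquad\text{whenever }w\in By .$$

Since $B$ is maximal, every weak cluster point of $d_h$ as $h\to0$ lies in $Bx$. Its norm is at most $\|B^0x\|$, so it equals $v$. Thus $d_h\rightharpoonup v$, and (3.14) gives the second assertion.

**Step 6.** We prove (ii).

Write $y(t)=S^f(t)x$ and $E(t)=\limsup_n\|u_n(t)-y(t)\|$. Assume first that $x\in D(B)$. Let $Q_n(t,h)$ be the ordered product of the means $\sigma(\rho_{n,j})$ with $k_n(t)<j\le k_n(t+h)$. It is nonexpansive, so

$$E(t+h)\le E(t)+\limsup_{n\to\infty}\|Q_n(t,h)y(t)-y(t+h)\| .$$

For fixed $t$, the measures $\rho_{n,k_n(t)+j}$ and the functions $h\mapsto k_n(t+h)-k_n(t)$ form another $f$-array. Apply Step 5 to this array and the point $y(t)\in D(B)$. Together with Lemma 2.1, it shows that the last upper limit is at most $2h\|B^0x\|$, and that it is $o(h)$ as $h\to0$.

Hence $E(t)-2t\|B^0x\|$ is nonincreasing, and $E'\le0$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative. It follows that $E(t)\le E(0)=0$. By density and nonexpansiveness, $u_n(t)\to y(t)$ for every $x\in C$ and $t\ge0$.

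Finally, let $T,\varepsilon>0$. Choose a finite set $D_0\subseteq D(A)$ such that each point of the compact set $y([0,T])$ is within $\varepsilon$ of $D_0$. Choose a partition $\{t_i\}$ of $[0,T]$ such that $y$ oscillates by less than $\varepsilon$ on each interval, and $(t_{i+1}-t_i)\Lambda(\|\Delta z\|)<\varepsilon$ for all $z\in D_0$. By (3.8) and Lemma 2.2, for all large $n$,

$$\sup_{t\le T}\|u_n(t)-y(t)\|\le\max_i\|u_n(t_i)-y(t_i)\|+4\varepsilon .$$

So the convergence is uniform on $[0,T]$. ∎

**Corollary 3.2.** *Let $\Gamma$ be as in Theorem 3.1, let $f,g,f_n$ be of the form (1.2), and let $x\in C$ and $t>0$. Then:*

*(1) $S^f(t)x=\lim_n\sigma(\mu_{t/n})^nx$. In particular, $\Gamma^f$ is Bochner's semigroup when $\Gamma$ is linear.*

*(2) If $f_n\to f$ pointwise on $(0,\infty)$, then $S^{f_n}(t)x\to S^f(t)x$.*

*(3) $S^{f+g}(t)x=\lim_n\bigl[S^f(t/n)S^g(t/n)\bigr]^nx$.*

**Proof.** For (1), use the array $\rho_{n,j}=\mu_{t/n}$ with $k_n(r)=\lfloor nr/t\rfloor$.

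For (2), let $\{\mu^{(n)}_r\}$ be associated with $f_n$. By (1), choose $N_n\ge n$ such that $\sigma(\mu^{(n)}_{t/N_n})^{N_n}x$ is within $1/n$ of $S^{f_n}(t)x$. The measures $\rho_{n,j}=\mu^{(n)}_{t/N_n}$ with $k_n(r)=\lfloor N_nr/t\rfloor$ form an $f$-array, and Theorem 3.1 applies.

For (3), let $\{\mu'_r\}$ be associated with $g$. Pointwise convergence of nonexpansive mappings is preserved under composition. By (1), there is therefore $N_n$ such that

$$\bigl[\sigma(\mu_{t/(nN_n)})^{N_n}\,\sigma(\mu'_{t/(nN_n)})^{N_n}\bigr]^nx$$

is within $1/n$ of $[S^f(t/n)S^g(t/n)]^nx$. These factors, repeated periodically and counted by $k_n(r)=2N_n\lfloor nr/t\rfloor$, form an $(f+g)$-array. ∎

The next corollary computes $\Gamma^f$ by the two-point steps (1.1), with parameters that do not depend on $\Gamma$.

**Corollary 3.3.** *Let $\Gamma$ and $f$ be as in Theorem 3.1. For $1\le i\le n^2$, put $c_{n,i}=\nu((i/n,(i+1)/n])$, and add $bn$ to $c_{n,1}$. For large $n$, define*

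$$T_{n,i}=\Bigl(1-\frac{c_{n,i}}{n^2}\Bigr)I+\frac{c_{n,i}}{n^2}S(i/n),\qquad W_n=T_{n,n^2}\cdots T_{n,1}.$$

*Then $W_n^{\lfloor n^2t\rfloor}x\to S^f(t)x$ for every $x\in C$, uniformly for $t$ in bounded intervals.*

**Proof.** We have $\max_ic_{n,i}=O(n)$. By dominated convergence,

$$\sum_ic_{n,i}(1-e^{-\lambda i/n})\to f(\lambda).$$

Taking logarithms shows that the periodically repeated two-point measures satisfy (1.4) with $k_n(t)=n^2\lfloor n^2t\rfloor$. ∎

We now turn to the fixed points and the asymptotic behaviour of $\Gamma^f$.

**Theorem 3.4.** *Let $f$ be of the form (1.2). Below, $\Gamma$ ranges over all nonexpansive semigroups with $F(\Gamma)\ne\emptyset$ on closed convex subsets of real Hilbert spaces.*

*(i) $F(\Gamma^f)=F(\Gamma)$ for every $\Gamma$ if and only if $f(i\theta)\ne0$ for all real $\theta\ne0$.*

*(ii) $\Gamma^f$ is uniformly asymptotically regular for every $\Gamma$ if and only if, for all real sequences $\{\theta_n\}$,*

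$$\operatorname{Re}f(i\theta_n)\to0\quad\Longrightarrow\quad f(i\theta_n)\to0. \tag{3.15}$$

**Proof.** We again assume that $0\in F(\Gamma)$, and proceed in five steps.

**Step 1.** We show that both conditions are necessary.

For the rotations $S(s)x=e^{-i\theta s}x$ of $\mathbb C$, Corollary 3.2 gives $S^f(t)x=e^{-tf(i\theta)}x$. This proves necessity in (i).

Suppose that $\operatorname{Re}f(i\theta_n)\to0$. Regard the complex sequence space $l^2$ as a real Hilbert space, and let $S(s)e_n=e^{-i\theta_ns}e_n$. Then

$$\|S^f(t+h)e_n-S^f(t)e_n\|=e^{-t\operatorname{Re}f(i\theta_n)}\,|1-e^{-hf(i\theta_n)}| .$$

If $\Gamma^f$ is uniformly asymptotically regular, we let $n\to\infty$ and then $t\to\infty$, and find that $e^{-hf(i\theta_n)}\to1$ for each $h\ge0$. Integration against $e^{-h}\,dh$ gives $1/(1+f(i\theta_n))\to1$. Hence $f(i\theta_n)\to0$.

**Step 2.** We show that the condition in (i) is sufficient.

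Corollary 3.2(1) gives $F(\Gamma)\subseteq F(\Gamma^f)$. Suppose that $0\in f(A)x$ but $x\notin F(\Gamma)$. The closed set $\Pi=\{s\ge0:S(s)x=x\}$ is stable under sums and nonnegative differences, and it is not $[0,\infty)$. So $\Pi\subseteq a\mathbb Z$ for some $a>0$.

By (3.5), $\nu$ is carried by $\Pi$. Thus $f(2\pi i/a)=2\pi ib/a$, and the hypothesis forces $b>0$. Now (3.1) gives $\langle A^0z,x-z\rangle\le0$ for every $z\in D(A)$. By Lemma 2.1, $\|S(s)z-x\|$ is then nonincreasing in $s$. Letting $z\to x$ gives $x\in F(\Gamma)$, a contradiction.

**Step 3.** We show that, for $y\in C$ and $h>0$,

$$\int\|S^f(h)y-S(s)y\|^2\,\mu_h(ds)\le h\|\Delta y\|_\nu^2. \tag{3.16}$$

For a probability measure $\rho$, put

$$V_\rho(y)=\int\|S(s)y-\sigma(\rho)y\|^2\rho(ds)=\frac12\iint\|S(s)y-S(s')y\|^2\rho(ds)\rho(ds').$$

The second expression shows that $V_\rho(S(r)y)\le V_\rho(y)$. Hence, for $u\in C$,

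$$\begin{aligned}\int\|\sigma(\rho)u-S(s+r)y\|^2\rho(ds)&=\|\sigma(\rho)u-\sigma(\rho)S(r)y\|^2+V_\rho(S(r)y)\\&\le\|u-S(r)y\|^2+V_\rho(y).\end{aligned}$$

By induction on $k$,

$$\int\|\sigma(\rho)^ky-S(s)y\|^2\rho^{*k}(ds)\le kV_\rho(y). \tag{3.17}$$

Let $\nu_n$ be the restriction of $\nu$ to $(1/n,\infty)$. Since $|\nu_n|/n\to0$, the measure

$$\rho_n=\delta_{b/n}*\Bigl[\Bigl(1-\frac{|\nu_n|}n\Bigr)\delta_0+\frac{\nu_n}n\Bigr]$$

is a probability measure for large $n$. The choice $\rho_{n,j}=\rho_n$, $k_n(t)=\lfloor nt\rfloor$ satisfies (1.4). Moreover,

$$V_{\rho_n}(y)\le\int\|S(s)y-S(b/n)y\|^2\rho_n(ds)\le\frac1n\|\Delta y\|_\nu^2 .$$

Take $\rho=\rho_n$ and $k=\lfloor nh\rfloor$ in (3.17). Theorem 3.1 and the weak convergence of $\rho_n^{*\lfloor nh\rfloor}$ to $\mu_h$ give (3.16).

From now on assume (3.15). If $\nu=0$, this condition forces $f=0$, and then $S^f(t)=I$. So we may assume that $\nu\ne0$.

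**Step 4.** We show that if $y_n\in C$, $\|y_n\|\le R$ and $\|\Delta y_n\|_\nu\to0$, then $\|S^f(h)y_n-y_n\|\to0$ for each $h>0$.

By (3.16),

$$\|S^f(h)y_n-y_n\|\le\sqrt h\,\|\Delta y_n\|_\nu+\|\Delta y_n\|_{\mu_h}.$$

It suffices to show that every subsequence has a further subsequence along which the last term tends to zero. Since $\nu\neq0$, we may therefore assume that $\Delta y_n(a)\to0$ for some $a>0$.

Choose integers $N_n\to\infty$ with $\varepsilon_n=2N_n\|\Delta y_n(a)\|\to0$, and put $T_n=N_na$. Then $\|S(T_n)y_n-y_n\|\le\varepsilon_n/2$. The quantity $\|S(r+s)y_n-S(r)y_n\|$ is nonincreasing in $r$, so

$$\|\Delta y_n(s)\|-\varepsilon_n\le\|S(r+s)y_n-S(r)y_n\|\le\|\Delta y_n(s)\|,\qquad0\le r\le T_n,\ s\ge0 .$$

Define $G_n(r)=T_n^{-1/2}S(r)y_n$ on $[0,T_n]$ and $G_n=0$ elsewhere on $\mathbb R$. Set

$$d_n(s)=\|G_n(\cdot+s)-G_n\|_{L^2(\mathbb R;H)},\qquad\chi_n(s)=R\sqrt{2\min\{1,s/T_n\}} .$$

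The function $G_n(r+s)-G_n(r)$ differs from $T_n^{-1/2}1_{[0,T_n]}(r)\,(S(r+s)y_n-S(r)y_n)$ by at most $\chi_n(s)$ in $L^2$ norm. Therefore

$$\|\Delta y_n(s)\|-\varepsilon_n-\chi_n(s)\le d_n(s)\le\|\Delta y_n(s)\|+\chi_n(s). \tag{3.18}$$

By dominated convergence, $\chi_n\to0$ in $L^2(\nu)$ and in $L^2(\mu_h)$.

Plancherel's theorem provides positive measures $\omega_n$ on $\mathbb R$, of mass at most $R^2$, with

$$d_n(s)^2=2\int(1-\cos s\theta)\,\omega_n(d\theta).$$

The upper bound in (3.18) gives

$$2\int\operatorname{Re}f(i\theta)\,\omega_n(d\theta)=\int d_n^2\,d\nu\to0 .$$

Given $\varepsilon>0$, condition (3.15) provides $\delta>0$ such that $\operatorname{Re}f(i\theta)<\delta$ implies $|f(i\theta)|\le\varepsilon$. Hence $|1-e^{-hf(i\theta)}|\le h\varepsilon+2\delta^{-1}\operatorname{Re}f(i\theta)$ for all $\theta$. It follows that

$$\limsup_{n\to\infty}\int d_n^2\,d\mu_h=\limsup_{n\to\infty}2\int\operatorname{Re}\bigl(1-e^{-hf(i\theta)}\bigr)\,\omega_n(d\theta)\le2h\varepsilon R^2 .$$

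Thus $d_n\to0$ in $L^2(\mu_h)$. The lower bound in (3.18) now gives $\|\Delta y_n\|_{\mu_h}\to0$.

**Step 5.** We show that $\Gamma^f$ is uniformly asymptotically regular.

Let $x\in D(f(A))$ with $\|x\|\le R$, and put $u(t)=S^f(t)x$. By Lemma 2.1 and (3.5), the right derivative of $\|u\|^2$ is at most $-\|\Delta u\|_\nu^2$. So for each $t>0$ there is $\tau\in[0,t]$ with $\|\Delta u(\tau)\|_\nu^2\le R^2/t$. Consequently,

$$\begin{aligned}\|u(t+h)-u(t)\|&\le\|S^f(h)u(\tau)-u(\tau)\|\\&\le\sup\bigl\{\|S^f(h)y-y\|:y\in C,\ \|y\|\le R,\ \|\Delta y\|_\nu^2\le R^2/t\bigr\}.\end{aligned}$$

By Step 4, this supremum tends to zero as $t\to\infty$. By density, the same bound holds for every $x\in C$ with $\|x\|<R$. ∎

For example, $f(\lambda)=1-e^{-\lambda}$ satisfies the condition in (ii) but not that in (i), while $f(\lambda)=\lambda+1-e^{-\lambda}$ satisfies the condition in (i) but not that in (ii). The following corollary gives a valid replacement for the Cesàro example in [2].

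**Corollary 3.5.** *Let $\Gamma$ and $f$ be as in Theorem 3.1, and suppose that $\nu$ has a nonzero absolutely continuous part. Then $\Gamma^f$ is a uniformly asymptotically regular nonexpansive semigroup on $C$, and $F(\Gamma^f)=F(\Gamma)$.*

**Proof.** Choose an integrable function $\psi\ge0$ with $\int\psi>0$ and $\psi(s)\,ds\le\nu(ds)$. Then

$$\operatorname{Re}f(i\theta)\ge\int(1-\cos s\theta)\,\psi(s)\,ds .$$

The right side is continuous, and positive for $\theta\ne0$. By the Riemann–Lebesgue lemma, it tends to $\int\psi$ as $|\theta|\to\infty$. Hence $\operatorname{Re}f(i\theta_n)\to0$ implies $\theta_n\to0$, and both conditions of Theorem 3.4 hold. ∎

**Example 3.6.** The limit in Corollary 3.2(1) cannot be replaced by a single mean. Let $C=[0,\infty)\subseteq\mathbb R$, $S(s)x=\max\{x-s,0\}$ and $f(\lambda)=1-e^{-\lambda}$, so that $\mu_t$ is the Poisson distribution with mean $t$. Here $A_fx=\min\{x,1\}$, and therefore $S^f(t)2=2-t$ for $0\le t\le1$. On the other hand, $\sigma(\mu_t)2=(2+t)e^{-t}$. By Corollary 3.2(1), the family $\{\sigma(\mu_t)\}$ is not a semigroup.
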